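\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Xs}{X^\star}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\textbf{On the Exact Recovery of Low-Rank Matrices by the Cubic Regularization Method under Arbitrary Overparameterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cubic regularization (CR) method can converge quickly even when the minimizers are not isolated. We ask which minimizer it finds. The setting is the recovery of an $n\times n$ positive semidefinite matrix of rank $r$ by unpenalized least squares in a factor $U$ with arbitrarily many columns. This problem can have an unbounded set of incorrect global minimizers. We prove that the CR method avoids all of them. Started at the origin, and with a simple rule for the hard case of its subproblem, it generates iterates of rank $O(r)$, and $UU^T$ converges exactly to the unknown matrix. Up to an absolute constant, the hypothesis is the sharp restricted isometry condition for nuclear norm minimization. Thus $O(nr)$ Gaussian measurements suffice, whatever the width of $U$ and the condition number of the matrix. With noisy data, the usual stopping test gives an error of minimax order. If the isometry constant is small, we prove that the unmodified method never exceeds rank $r$ and converges Q-quadratically. For flat spectra, our threshold for this second behavior is sharp up to a constant factor.
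\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a positive semidefinite matrix $\Xs\in\RR^{n\times n}$, with nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r>0$, is observed through $b=\cA(\Xs)+\xi$. Here $\cA$ is a linear map from symmetric matrices to $\RR^m$, and $\xi$ is noise. A standard way to estimate $\Xs$ is to solve
\begin{equation}\label{eq:prob}
\min_{U\in\RR^{n\times p}} f(U):=\frac14\|\cA(UU^T)-b\|^2 .
\end{equation}
The cubic regularization (CR) method \cite{G81,NP06,CGT11} sets $U^{k+1}=U^k+\Delta^k$, where
\begin{equation}\label{eq:CR}
\Delta^k\in\Argmin_{\Delta}\Big\{\langle\nabla f(U^k),\Delta\rangle+\frac12\langle\nabla^2f(U^k)\Delta,\Delta\rangle+\frac{\sigma_k}{6}\|\Delta\|_F^3\Big\}.
\end{equation}
Yue, Zhou and So \cite{YZS19} showed that an error bound makes this method quadratically convergent even at non-isolated minimizers; see \cite{ZWL18,RB23} for later developments. They deduced that it recovers $\Xs$ at a Q-quadratic rate if $\xi=0$, $\cA$ has the restricted isometry property (RIP), and $p=r$.

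In that application, all second-order critical points represent $\Xs$, so it does not matter which one is found. The situation changes when $r$ is unknown and $p$ is taken large, say $p=n$. For $m\le n^2/5$ Gaussian measurements and large $n$, the kernel of $\cA$ contains a nonzero positive semidefinite matrix with high probability \cite{ALMT14}. Then $f$ has global minimizers at which $\|UU^T-\Xs\|_F$ is arbitrarily large. Neither a benign landscape nor a convergence rate can imply recovery. One has to show that the algorithm selects the right minimizer.

For gradient descent, such selection is known as implicit regularization \cite{GWBNS17,LMZ18,SS21,JLLDL23}. For example, St\"oger and Soltanolkotabi \cite{SS21} assume an RIP constant of order $\kappa^{-2}r^{-1/2}$, where $\kappa=\theta_1/\theta_r$. This corresponds to $m\gtrsim nr^2\kappa^4$. From a small random initial point, they obtain at a suitable iteration an error bounded by a power of the initial scale. The limitations of such results are discussed in \cite{MZ26}. Sample sizes linear in $r$ have been obtained for nonconvex methods that are given the rank and a spectral initialization \cite{SZ24,LH26,WCXY26}, and for mirror descent in the unfactored variable \cite{WR21}. Landscape results for overparameterized factorizations \cite{Z21} need an RIP whose order grows with $p$.

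In this paper we show that the CR method selects $\Xs$ exactly and deterministically under the following condition.

\begin{defi}[Restricted Injectivity]\label{def:RI}
Let $s\ge2$ be an integer and $\mu\in(0,1]$. The map $\cA$ satisfies ${\rm RI}(s,\mu)$ if $\|\cA(vv^T)\|\le\|v\|^2$ for all $v\in\RR^n$, and
$$\|\cA(X)\|^2\ge\mu\|X\|_F^2\quad\mbox{for all symmetric $X$ with }\rank(X)\le s.$$
\end{defi}

\noindent The first requirement is only a normalization. After scaling, an RIP of order $s$ with constant $\delta<1$ gives ${\rm RI}(s,\mu)$ with $\mu=(1-\delta)/(1+\delta)$. Our results, for $U^0=0$ and all sufficiently large regularization parameters, are as follows. The constants $C$ and $c$ are absolute.
\begin{itemize}
\item If $p\ge s\ge Cr/\mu$, then all iterates have rank at most $s/2$, and $U^k(U^k)^T\to\Xs$ when $\xi=0$. Noise is handled by the usual stopping test (Theorem~\ref{thm:main}). For comparison, the sharp RIP condition for nuclear norm minimization is $s>r(1+\mu)^2/(4\mu)$ when $s\ge4r/3$ \cite{CZ14}.
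\item If the RIP constant is at most $c\,\theta_r/\|\Xs\|_F$ and $\xi=0$, then all iterates have rank at most $r$ and converge Q-quadratically (Theorem~\ref{thm:quad}). The rate of \cite{YZS19} is thus attained without knowledge of $r$. With a larger constant in place of $c$, the convergence can be sublinear (Proposition~\ref{prop:sharp}).
\end{itemize}
The second result allows any minimizer in \eqref{eq:CR}. The first also takes exact steps \eqref{eq:CR}, but it uses two conventions in the hard case of the subproblem. The parameter is divided by four for that step, and the null vector that completes the step is taken to have rank one. The latter is automatic unless a certain eigenvalue is multiple.

The proof of Theorem~\ref{thm:main} has three parts. First, the rank can increase only in the hard case. Second, after a hard step with multiplier $\lambda$, the hard case cannot recur until $f$ has dropped by a fixed multiple of $\lambda^2$, however short the individual steps are. Third, an error bound for approximate second-order critical points shows that $f$ can pay for only $O(r/\mu)$ such drops.

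The CR method therefore behaves like a greedy rank-incremental scheme. Such schemes were designed explicitly in \cite{JBAS10,KEDN17,AS21}, and Li, Luo and Lyu \cite{LLL21} proposed one as a description of gradient flow from infinitesimal initial points. The rank bounds in \cite{KEDN17,AS21} grow with the requested accuracy, which would not suffice here. Our accuracy-free count is a matrix analogue of T.~Zhang's theorem on orthogonal matching pursuit \cite{Z11}, and it borrows his idea of treating the signal scale by scale.

Section~\ref{sec:CR} describes the method and the structure of its steps. Section~\ref{sec:eb} proves the error bound. Sections~\ref{sec:main} and~\ref{sec:quad} treat exact recovery and quadratic convergence. Section~\ref{sec:gauss} specializes to Gaussian measurements, and Section~\ref{sec:concl} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The Hessian is viewed as a self-adjoint operator on $\RR^{n\times p}$ with the trace inner product, and $\dagger$ denotes the pseudoinverse. The normalization in Definition~\ref{def:RI} gives
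\begin{equation}\label{eq:norm}
\|\cA(X)\|\le\|X\|_*\quad\mbox{and}\quad\|\cA^*(y)\|\le\|y\|
\end{equation}
for all symmetric $X$ and all $y\in\RR^m$. We assume $b\ne0$, and we put $\nu=\|\cA^*(\xi)\|$ and
$$
\begin{aligned}
y(U)&=\cA(UU^T)-b, & S(U)&=\cA^*(y(U)),\\
e(U)&=\|\cA(UU^T-\Xs)\|, & J_UD&=\cA(UD^T+DU^T).
\end{aligned}
$$
By \eqref{eq:norm}, $\|J_UD\|\le2\|U\|_F\|D\|_F$ and $\|\cA(DD^T)\|\le\|D\|_F^2$. No attempt is made to optimize constants.

\section{The Cubic Regularization Method}\label{sec:CR}
Fix $U$ and $\sigma>0$. Let $g=\nabla f(U)$, $H=\nabla^2f(U)$, and $Q_U(D)=\langle g,D\rangle+\frac12\langle HD,D\rangle$. A \emph{CR step} at $(U,\sigma)$ is a global minimizer of $Q_U(D)+\frac\sigma6\|D\|_F^3$.

\begin{fact}[{\cite[Theorem 3.1]{CGT11}}]\label{fact:opt}
A matrix $\Delta$ is a CR step if and only if, with $\lambda=\frac\sigma2\|\Delta\|_F$,
\begin{equation}\label{eq:opt}
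(H+\lambda I)\Delta=-g\quad\mbox{and}\quad H+\lambda I\succeq0 .
\end{equation}
If $H+\lambda I\succ0$, the CR step is unique.
\end{fact}

We call $(U,\sigma)$ \emph{easy} if $H+\lambda I\succ0$, and \emph{hard} otherwise. In the hard case $\lambda=-\lmin(H)$, so the \emph{multiplier} $\lambda$ never depends on the choice of step. We call
$$Z=-(H+\lambda I)^\dagger g$$
the \emph{reduced step}. The CR steps are the matrices $Z+T$ of norm $2\lambda/\sigma$ with $T\in\ker(H+\lambda I)$, and $Z$ is orthogonal to $T$. A hard pair remains hard, with the same $\lambda$ and $Z$, when $\sigma$ is decreased. Since $Z$ minimizes the convex function $Q_U+\frac\lambda2\|\cdot\|_F^2$, we have
\begin{equation}\label{eq:ball}
Q_U(Z)\le Q_U(D)\quad\mbox{whenever }\|D\|_F\le\|Z\|_F .
\end{equation}
Theorem~\ref{thm:main} concerns the following instance of \eqref{eq:CR}, in which $\sigma_k=\sigma$ at easy iterations and $\sigma_k=\sigma/4$ at hard ones.

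\begin{algo}[The CR Method with Two Parameter Values]\label{alg}
\normalfont\mbox{}
\begin{itemize}
\item[0.] Choose $U^0$, $\sigma>0$, and a tolerance $\epsilon\ge0$. Set $k=0$.
\item[1.] Compute the multiplier $\lambda_k$ and the reduced step $Z^k$ at $(U^k,\sigma)$. Put $\hat U^k=U^k+Z^k$. If $\lambda_k\le\epsilon$, stop and output $\hat U^k$.
\item[2.] If $(U^k,\sigma)$ is easy, set $U^{k+1}=\hat U^k$. Otherwise, take a CR step $Z^k+T^k$ at $(U^k,\sigma/4)$ with $T^k$ of least rank, and set $U^{k+1}=\hat U^k+T^k$.
\item[3.] Increase $k$ by one and return to Step 1.
\end{itemize}
\end{algo}

We now use the form of $f$. With $S=S(U)$, expanding the square gives
\begin{equation}\label{eq:deriv}
g=SU,\qquad HD=SD+\cA^*(J_UD)U,\qquad\langle HD,D\rangle=\langle SD,D\rangle+\tfrac12\|J_UD\|^2 .
\end{equation}
Since $y(U+D)-y(U)=J_UD+\cA(DD^T)$, we also have
\begin{align}
f(U+D)-f(U)&=\langle g,D\rangle+\tfrac12\langle SD,D\rangle+\tfrac14\|y(U+D)-y(U)\|^2\label{eq:exp1}\\
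&=Q_U(D)+\tfrac12\langle J_UD,\cA(DD^T)\rangle+\tfrac14\|\cA(DD^T)\|^2,\label{eq:exp2}\\
\nabla f(U+D)&=g+HD+\cA^*(J_UD)D+\cA^*\cA(DD^T)(U+D).\label{eq:exp3}
\end{align}

\begin{lem}\label{lem:struct}
Suppose that $\cA$ satisfies ${\rm RI}(s,\mu)$. Let $\lambda$ and $Z$ be the multiplier and the reduced step at $(U,\sigma)$.
\begin{enumerate}
\item[(i)] The row space of $Z$ lies in that of $U$. Hence $\rank(U+Z)\le\rank(U)$.
\item[(ii)] We have $\lmin(H)\ge\lmin(S)$. If $\rank(U)<p$, equality holds, and so $S+\lambda I\succeq0$.
\item[(iii)] Let $\rank(U)<p$ and let $(U,\sigma)$ be hard. Then $\ker(H+\lambda I)$ contains rank-one matrices. They are the nonzero matrices $vq^T$ with $Sv=-\lambda v$ and $Uq=0$. If $\lmin(S)$ is simple, the kernel has no other nonzero elements.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P$ be the orthogonal projector onto the row space of $U$. Since $UP=U$, we have $J_U(DP)=J_UD$. By \eqref{eq:deriv}, the map $D\mapsto DP$ commutes with $H$ and fixes $g$. It therefore fixes $Z$, which proves (i).

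The inequality in (ii) follows from \eqref{eq:deriv}. For equality, test $H$ on $vq^T$, where $v$ is an eigenvector for $\lmin(S)$ and $0\ne q\in\ker U$.

For (iii), \eqref{eq:deriv} and $S+\lambda I\succeq0$ show that $T\in\ker(H+\lambda I)$ if and only if $(S+\lambda I)T=0$ and $J_UT=0$. If $\lmin(S)$ is simple, the first equation forces $\rank(T)\le1$. For $T=vq^T\ne0$, the second reads $\cA((Uq)v^T+v(Uq)^T)=0$. Since $s\ge2$, this is equivalent to $Uq=0$.
\end{proof}

From now on, $\cA$ satisfies ${\rm RI}(s,\mu)$. Given the initial point $U^0$, define
\begin{equation}\label{eq:R}
\beta=\max\{\|b\|,\|y(U^0)\|\},\qquad\chi=s/\mu,\qquad R=(2\beta\sqrt\chi)^{1/2},
\end{equation}
and let $\cD=\{U:\rank(U)\le s,\ f(U)\le f(U^0)\}$. Note that $\beta\le R^2/2$. For $U\in\cD$ we have $\|S(U)\|\le\|y(U)\|\le\beta$ and
$$\|U\|_F^2\le\sqrt s\,\|UU^T\|_F\le\sqrt\chi\,\|\cA(UU^T)\|\le R^2 .$$
The next lemma adapts the basic estimates of \cite{NP06} to $\cD$. Its part (ii) includes the usual acceptance test for a CR step.

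\begin{lem}\label{lem:step}
Let $U\in\cD$, $0<\eta\le1/100$, and $\sigma\ge R/\eta$. Let $\lambda$ be the multiplier at $(U,\sigma)$, and let $\Delta$ be either a CR step or the reduced step. Then:
\begin{enumerate}
\item[(i)] $\|\Delta\|_F\le2\lambda/\sigma\le2\sqrt\eta\,R$;
\item[(ii)] $f(U+\Delta)-f(U)\le Q_U(\Delta)+\frac\sigma6\|\Delta\|_F^3\le-\frac\lambda6\|\Delta\|_F^2$;
\item[(iii)] $\|J_U\Delta\|\le4\eta\lambda$ and $\|S(U+\Delta)-S(U)\|\le6\eta\lambda$;
\item[(iv)] $\|\nabla f(U+\Delta)\|_F\le(1+8\eta)\lambda\|\Delta\|_F$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d=2\lambda/\sigma$, the length of a CR step. If $\lambda\le2\beta$, then $d\le2\eta R$. Otherwise, $H\succeq-\beta I$ and \eqref{eq:opt} give $\sigma d^2/4=\lambda d/2\le\|g\|_F\le\beta R$, so $d^2\le2\eta R^2$. This proves (i). In particular, $\|\Delta\|_F\le R$ and $R\|\Delta\|_F\le2\eta\lambda$.

The last two terms of \eqref{eq:exp2} sum to at most $2R\|\Delta\|_F^3\le\frac\sigma6\|\Delta\|_F^3\le\frac\lambda3\|\Delta\|_F^2$. Also, $(H+\lambda I)\Delta=-g$ gives
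$$Q_U(\Delta)=-\tfrac12\langle(H+\lambda I)\Delta,\Delta\rangle-\tfrac\lambda2\|\Delta\|_F^2\le-\tfrac\lambda2\|\Delta\|_F^2 .$$
This proves (ii). Part (iii) follows from $\|J_U\Delta\|\le2R\|\Delta\|_F$ and $\|\cA(\Delta\Delta^T)\|\le R\|\Delta\|_F$. Finally, \eqref{eq:exp3} gives $\|\nabla f(U+\Delta)\|_F\le\lambda\|\Delta\|_F+4R\|\Delta\|_F^2$, which implies (iv).
\end{proof}

\section{Error Bound for Approximate Second-Order Critical Points}\label{sec:eb}
In this section we bound the error of a low-rank point in terms of its gradient and its negative curvature. The leading term involves only the small eigenvalues of $\Xs$, through
$$\Theta(\tau)=\sum_{i:\,\theta_i<\tau}\theta_i .$$
This is what will keep the condition number out of Theorem~\ref{thm:main}. We need the Powers--St\o rmer inequality.

\begin{fact}[{\cite[Lemma 4.1]{PS70}}]\label{fact:PS}
If $X,X'\succeq0$, then $\|X^{1/2}-(X')^{1/2}\|_F^2\le\|X-X'\|_*$.
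\end{fact}

\begin{prop}\label{prop:eb}
Suppose that $\rank(U)\le s-r$, $\|\nabla f(U)\|_F\le\gamma$, and $S(U)\succeq-\alpha I$ with $\alpha>0$. Then
$$e(U)^2\le8\alpha\,\Theta(4\alpha/\mu)+\gamma^2/\alpha+8\chi^{1/3}\gamma^{4/3}+4\chi\nu^2 .$$
\end{prop}
\begin{proof}
Write $X=UU^T$, $E=X-\Xs$, $S=S(U)$, and $e=e(U)$. Since $\rank(E)\le s$, we have $\|E\|_F^2\le e^2/\mu$ and $\|E\|_*\le\sqrt\chi\,e$. From $S=\cA^*\cA(E)-\cA^*(\xi)$ we get
\begin{equation}\label{eq:eb1}
e^2\le\langle S,E\rangle+\nu\sqrt\chi\,e .
\end{equation}
Let $Y=X^{1/2}$, $Y_\star=(\Xs)^{1/2}$, and $D=Y-Y_\star$. Put $\tau=4\alpha/\mu$ and $\Theta=\Theta(\tau)$. Let $\Pi$ be the orthogonal projector onto the eigenvectors of $\Xs$ with eigenvalue at least $\tau$. Expanding $\Xs\Pi=(Y-D)\Pi(Y-D)$ gives
$$E=Y(I-\Pi)Y+Y\Pi D+D\Pi Y-D\Pi D-\Xs(I-\Pi).$$
The matrices $D\Pi D$ and $\Xs(I-\Pi)$ are positive semidefinite. Hence
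\begin{equation}\label{eq:eb2}
\langle S,E\rangle\le\langle SY,W\rangle+\alpha\|D\Pi\|_F^2+\alpha\Theta,
\end{equation}
where $W=Y(I-\Pi)+2D\Pi=Y_\star(I-\Pi)+D(I+\Pi)$.

We have $\|SY\|_F=\|SU\|_F\le\gamma$, and Fact~\ref{fact:PS} gives $\|W\|_F\le\sqrt\Theta+2\chi^{1/4}\sqrt e$. Next, $YD+DY_\star=E$. If $\Xs v=\theta_iv$, it follows that $(Y+\sqrt{\theta_i}I)Dv=Ev$, and so $\|Dv\|^2\le\|Ev\|^2/\theta_i$. Summing over an orthonormal eigenbasis of the range of $\Pi$ yields $\alpha\|D\Pi\|_F^2\le\alpha\|E\|_F^2/\tau\le e^2/4$. By \eqref{eq:eb1} and \eqref{eq:eb2},
$$\tfrac34e^2\le\alpha\Theta+\gamma\sqrt\Theta+2\gamma\chi^{1/4}\sqrt e+\nu\sqrt\chi\,e .$$
Young's inequality bounds the last three terms by $\alpha\Theta+\gamma^2/(4\alpha)$, by $e^2/4+2\chi^{1/3}\gamma^{4/3}$, and by $e^2/4+\chi\nu^2$, respectively. The result follows.
\end{proof}

\begin{coro}\label{cor:eb}
In the setting of Lemma~\ref{lem:step}, suppose that $\rank(U)\le s-r$, $\rank(U)<p$, and $\lambda\le\beta$. Then the reduced step $Z$ satisfies
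$$e(U+Z)^2\le16\lambda\,\Theta(8\lambda/\mu)+8\eta(\lambda/\beta)^{2/3}\lambda^2+4\chi\nu^2 .$$
\end{coro}
\begin{proof}
Let $\lambda>0$. By Lemmas~\ref{lem:struct} and~\ref{lem:step}, Proposition~\ref{prop:eb} applies at $U+Z$ with $\alpha=2\lambda$ and $\gamma=4\lambda^2/\sigma$. Since $\sigma^2\ge2\beta\sqrt\chi/\eta^2$, its two middle terms are at most $4\eta^2(\lambda/\beta)\lambda^2$ and $32\eta^{4/3}(\lambda/\beta)^{2/3}\lambda^2$. Now use $\eta\le1/100$. If $\lambda=0$, take $\gamma=0$ and let $\alpha\downarrow0$.
\end{proof}

\section{Exact Recovery by the CR Method}\label{sec:main}
By Lemma~\ref{lem:struct}, bounding the rank amounts to counting hard iterations. Lemma~\ref{lem:step} guarantees a decrease of order $\lambda^3/\sigma^2$ in a hard step, which is too small for this purpose. We show that the steps that follow it must achieve a decrease of order $\lambda^2$.

\begin{lem}\label{lem:drop}
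Let $\sigma\ge100R$, and let $h<h'$ be consecutive hard iterations of Algorithm~\ref{alg}. Suppose that $U^h\in\cD$ and $\rank(U^h)<\min\{s,p\}$. Then
$$f(\hat U^h)-f(\hat U^{h'})\ge c_0\lambda_h^2,\qquad c_0:=10^{-6}.$$
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:step} with $\eta=1/100$. Write $\lambda=\lambda_h>0$, $d=2\lambda/\sigma$, $\hat U=\hat U^h$, $\hat S=S(\hat U)$, $T=T^h$, and $N=h'-h$. Define
$$V_1=\hat U+T,\qquad Z_j=Z^{h+j},\qquad V_{j+1}=V_j+Z_j\quad(1\le j\le N).$$
Thus $V_j=U^{h+j}$ for $j\le N$, and $V_{N+1}=\hat U^{h'}$. Put
$$\ell_1=\|T\|_F,\qquad\ell_{j+1}=\ell_j+\|Z_j\|_F,\qquad\phi_j=f(\hat U)-f(V_j).$$
Then $\|V_j-\hat U\|_F\le\ell_j$, and we must show that $\phi_{N+1}\ge c_0\lambda^2$.

\smallskip\noindent\emph{Step 1: the hard step.}
Since $\|Z^h\|_F\le d$ and $\|Z^h+T\|_F=4d$, we have $\sqrt{15}\,d\le\ell_1\le4d$. Also $\lambda=-\lmin(S(U^h))\le\beta\le R^2/2$, so $\ell_1^2\le32\eta^2\lambda$. Lemma~\ref{lem:step} gives
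\begin{equation}\label{eq:d0}
\hat S\succeq-1.06\lambda I,\qquad\|\nabla f(\hat U)\|_F\le\gamma:=1.08\lambda d\le0.28\lambda\ell_1 .
\end{equation}
By Lemma~\ref{lem:struct}, $T=vq^T$ with $S(U^h)v=-\lambda v$ and $\hat Uq=0$. Hence $\langle\nabla f(\hat U),T\rangle=0$ and $J_{\hat U}T=0$. By \eqref{eq:exp1} and Lemma~\ref{lem:step}(iii),
\begin{equation}\label{eq:d1}
\phi_1\ge0.47\lambda\ell_1^2-\ell_1^4/4\ge0.46\lambda\ell_1^2 .
\end{equation}
By Lemmas~\ref{lem:struct}(i) and~\ref{lem:step}(ii), all $V_j$ now lie in $\cD$, and $\phi_j$ is positive and nondecreasing. Using \eqref{eq:exp1} at $\hat U$ again, we find $\frac14\|y(V_j)-y(\hat U)\|^2\le\gamma\ell_j+0.53\lambda\ell_j^2\le\lambda\ell_j^2$. Therefore
\begin{equation}\label{eq:d2}
\|y(V_j)-y(\hat U)\|\le2\sqrt\lambda\,\ell_j\quad(1\le j\le N+1).
\end{equation}

\smallskip\noindent\emph{Step 2: a monotone quantity.}
Fix $j$ with $\ell_j\le\sqrt\lambda$, and let $D=V_j-\hat U$. Write
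$$\psi(t)=f(\hat U+tD)-f(\hat U)=a_1t+a_2t^2+a_3t^3+a_4t^4 .$$
By \eqref{eq:d2}, $\|J_{\hat U}D\|\le2\sqrt\lambda\,\ell_j+\ell_j^2\le3\sqrt\lambda\,\ell_j$. So \eqref{eq:exp2} gives $|a_1|\le\gamma\ell_j$, $|a_3|\le\frac32\sqrt\lambda\,\ell_j^3$, and $a_4\le\frac14\sqrt\lambda\,\ell_j^3$. Since $\psi(1)=-\phi_j$,
\begin{align}
\psi'(1)&=2\psi(1)-a_1+a_3+2a_4\le-2\phi_j+\gamma\ell_j+2\sqrt\lambda\,\ell_j^3,\label{eq:d3}\\
\tfrac12\psi''(1)&=\psi(1)-a_1+2a_3+5a_4\le-\phi_j+\gamma\ell_j+5\sqrt\lambda\,\ell_j^3.\nonumber
\end{align}
Suppose also that $j\le N$, and put $u=\|Z_j\|_F/\ell_j$, so that $\ell_{j+1}=(1+u)\ell_j$. We compare $Z_j$ with the radial step $uD$. By \eqref{eq:ball},
$$Q_{V_j}(Z_j)\le u\psi'(1)+\tfrac{u^2}{2}\psi''(1)\le-(2u+u^2)\phi_j+u(1+u)\big(\gamma\ell_j+5\sqrt\lambda\,\ell_j^3\big).$$
Moreover, \eqref{eq:exp2} and \eqref{eq:d2} give
$$
\begin{aligned}
f(V_{j+1})-f(V_j)-Q_{V_j}(Z_j)&=\tfrac12\langle y(V_{j+1})-y(V_j),\cA(Z_jZ_j^T)\rangle-\tfrac14\|\cA(Z_jZ_j^T)\|^2\\
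&\le2\sqrt\lambda\,\ell_{j+1}^2(\ell_{j+1}-\ell_j).
\end{aligned}
$$
Combining these two bounds and dividing by $\ell_{j+1}^2$, we obtain
$$\frac{\phi_{j+1}}{\ell_{j+1}^2}\ge\frac{\phi_j}{\ell_j^2}-\gamma\Big(\frac1{\ell_j}-\frac1{\ell_{j+1}}\Big)-7\sqrt\lambda\,(\ell_{j+1}-\ell_j).$$
Thus $\phi_j/\ell_j^2-\gamma/\ell_j+7\sqrt\lambda\,\ell_j$ is nondecreasing while $\ell_j\le\sqrt\lambda$. Its first value is at least $0.18\lambda$, by \eqref{eq:d0} and \eqref{eq:d1}. Consequently,
\begin{equation}\label{eq:d4}
\phi_j\ge0.11\lambda\ell_j^2+\gamma\ell_j\quad\mbox{whenever }\ell_j\le\sqrt\lambda/100 .
\end{equation}

\smallskip\noindent\emph{Step 3: the path is long.}
Suppose that $\ell_{N+1}\le\sqrt\lambda/100$. For $j=N+1$ we have $\psi'(1)=\langle\nabla f(V_{N+1}),D\rangle$, so \eqref{eq:d3} and \eqref{eq:d4} give
$$\|\nabla f(V_{N+1})\|_F\ge\gamma+0.2\lambda\ell_{N+1}\ge1.8\lambda d .$$
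On the other hand, $(V_N,\sigma)$ is hard. By Lemma~\ref{lem:struct}(ii), \eqref{eq:d0}, and \eqref{eq:d2}, its multiplier satisfies $\lambda_{h'}\le-\lmin(S(V_N))\le1.08\lambda$. Lemma~\ref{lem:step}(iv) then gives
$$\|\nabla f(V_{N+1})\|_F\le1.08\cdot2\lambda_{h'}^2/\sigma\le1.08^3\lambda d<1.3\lambda d .$$
This contradiction shows that $\ell_{N+1}>\sqrt\lambda/100$.

\smallskip\noindent\emph{Step 4: conclusion.}
If $\ell_1>\sqrt\lambda/100$, the lemma follows from \eqref{eq:d1}. If some $\ell_j$ lies in $[\sqrt\lambda/200,\sqrt\lambda/100]$, it follows from \eqref{eq:d4}. Otherwise, a single step jumps over this interval, so that $\|Z_j\|_F>\sqrt\lambda/200>\ell_1>d$ for some $j$. The multiplier of that step is at least $\sigma\|Z_j\|_F/2\ge\lambda$. By Lemma~\ref{lem:step}(ii), the step decreases $f$ by at least $\lambda\|Z_j\|_F^2/6\ge c_0\lambda^2$.
\end{proof}

\noindent{\bf Remark.} The quantity in Step 2 is a perturbed Rayleigh quotient. Quotients of a function by a power of the distance serve a similar purpose for gradient flows in \cite{KMP00}. The important estimate here is \eqref{eq:d2}, which has $\sqrt\lambda$ where a Lipschitz bound would have $R$. It makes $c_0$ independent of $\sigma$ and of the size of the columns already found.

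\begin{thm}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Suppose that $\cA$ satisfies ${\rm RI}(s,\mu)$ and that, with $R$ as in \eqref{eq:R},
$$p\ge s\ge C_1r/\mu,\qquad\rank(U^0)\le s/4,\qquad\sigma\ge C_1R,\qquad\epsilon\ge C_1\nu/\sqrt\mu .$$
Then Algorithm~\ref{alg} takes at most $s/4$ hard steps, and all its iterates have rank at most $s/2$. Moreover:
\begin{enumerate}
\item[(i)] If the algorithm stops, its output satisfies $\|\hat U\hat U^T-\Xs\|_F\le\epsilon\sqrt{s/\mu}$. If $\epsilon>0$, it stops after at most $3\sigma^2f(U^0)/(2\epsilon^3)$ steps.
\item[(ii)] If $\xi=0$, $\epsilon=0$, and the algorithm does not stop, then $U^k$ converges to a matrix $U^\infty$ with $U^\infty(U^\infty)^T=\Xs$, and $\|U^k(U^k)^T-\Xs\|_F=O(k^{-4})$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eta=c_0/32$ and $C_1=10^4/c_0$. Then $\sigma/4\ge R/\eta$, so Lemma~\ref{lem:step} applies to both parameter values.

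Let $N=\lfloor s/4\rfloor\ge s/8$. Suppose that there are more than $N$ hard steps, and let $h_1<\dots<h_{N+1}$ be the first $N+1$ of them. By Lemmas~\ref{lem:struct} and~\ref{lem:step} and induction, $U^k\in\cD$ and $\rank(U^k)\le s/4+N\le s/2$ for $k\le h_{N+1}$. Define
$$\Phi(U)=f(U)-\tfrac14\|\xi\|^2+\tfrac14\chi\nu^2=\tfrac14e(U)^2-\tfrac12\langle\cA^*(\xi),UU^T-\Xs\rangle+\tfrac14\chi\nu^2 .$$
If $\rank(U)\le s-r$, the inner product is at most $\nu\sqrt\chi\,e(U)$ in absolute value. Hence $0\le\Phi(U)\le\frac12(e(U)^2+\chi\nu^2)$. At a hard iteration $h$ we have $\lambda_h\le\beta$, so Corollary~\ref{cor:eb} gives
\begin{equation}\label{eq:budget}
\Phi(\hat U^h)\le8\lambda_h\Theta(8\lambda_h/\mu)+4\eta\lambda_h^2+3\chi\nu^2\qquad(h=h_1,\dots,h_N).
\end{equation}

For $j\in\mathbb Z$, let $N_j$ be the number of $i\le N$ with $2^j<\lambda_{h_i}\le2^{j+1}$. By Lemma~\ref{lem:drop}, the nonnegative sequence $\Phi(\hat U^{h_i})$ is decreasing, and it drops by at least $c_04^j$ after each such $i$. If $N_j\ge1$, we apply \eqref{eq:budget} at the first such $i$ and obtain
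$$c_04^jN_j\le2^{j+4}\Theta(2^{j+4}/\mu)+16\eta4^j+3\chi\nu^2 .$$
The middle term is at most half of the left-hand side. Therefore
\begin{equation}\label{eq:Nj}
c_0N_j\le32\cdot2^{-j}\Theta(2^{j+4}/\mu)+6\chi\nu^24^{-j}.
\end{equation}
Each eigenvalue of $\Xs$ contributes a bounded amount to the sum over $j$:
$$\sum_{j\in\mathbb Z}2^{-j}\Theta(2^{j+4}/\mu)=\sum_{i=1}^r\theta_i\sum_{j:\,2^j>\mu\theta_i/16}2^{-j}\le\frac{32r}{\mu}.$$
If $\nu=0$, the last term of \eqref{eq:Nj} vanishes. If $\nu>0$, then $\epsilon>0$, and $N_j\ge1$ requires $2^{j+1}>\epsilon$. The sum of $4^{-j}$ over these $j$ is at most $6/\epsilon^2$, and $\chi\nu^2\le s\epsilon^2/C_1^2$. In both cases,
$$N\le\frac{1024\,r}{c_0\mu}+\frac{36\,s}{c_0C_1^2}<\frac s8,$$
a contradiction. Hence there are at most $s/4$ hard steps, and all iterates lie in $\cD$ and have rank at most $s/2$.

We next prove (i). By Lemma~\ref{lem:step}(ii), every step satisfies
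\begin{equation}\label{eq:dec}
f(U^k)-f(U^{k+1})\ge2\lambda_k^3/(3\sigma^2),
\end{equation}
which gives the bound on the number of steps. Suppose that the algorithm stops with multiplier $\lambda\le\epsilon$. If $\lambda\le\beta$, then Corollary~\ref{cor:eb} and $\Theta(\tau)\le r\tau$ give
$$e(\hat U)^2\le(128r/\mu+1+4s/C_1^2)\,\epsilon^2\le s\epsilon^2 .$$
If $\lambda>\beta$, we use \eqref{eq:eb1} with $\langle S,E\rangle\le\|y(\hat U)\|\,e(\hat U)\le\beta e(\hat U)$. This gives $e(\hat U)\le\epsilon+\nu\sqrt\chi\le\sqrt s\,\epsilon$ again. Restricted injectivity now yields (i).

For (ii), \eqref{eq:dec} shows that $\lambda_k\to0$. For large $k$, the step is easy and $\Theta(8\lambda_k/\mu)=0$. Corollary~\ref{cor:eb} then gives
\begin{equation}\label{eq:tail}
4f(U^{k+1})=e(U^{k+1})^2\le8\eta\beta^{-2/3}\lambda_k^{8/3}.
\end{equation}
With \eqref{eq:dec}, this yields $f(U^k)-f(U^{k+1})\ge af(U^{k+1})^{9/8}$ for some $a>0$ and all large $k$. So $f(U^k)$ lies in $(t,2t]$ for at most $1+t^{-1/8}/a$ of these $k$. Summing over dyadic $t$ gives $f(U^k)=O(k^{-8})$, and restricted injectivity gives the stated rate. Finally, Lemma~\ref{lem:step}(ii) gives $\sum_{k\ge K}\|U^{k+1}-U^k\|_F^3=O(K^{-8})$. By H\"older's inequality, $\sum_{k=K}^{2K}\|U^{k+1}-U^k\|_F=O(K^{-2})$. Hence $\{U^k\}$ converges.
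\end{proof}

\section{Quadratic Convergence of the CR Method}\label{sec:quad}
We now show that, for a sufficiently accurate isometry, the method opens no superfluous column at all. In this section $\xi=0$, $U^0=0$, and
\begin{equation}\label{eq:rip}
(1-\delta)\|X\|_F^2\le\|\cA(X)\|^2\le\|X\|_F^2\quad\mbox{for all symmetric $X$ with }\rank(X)\le2r+1 .
\end{equation}
The last part of the proof uses the step bound of Yue, Zhou and So.

\begin{fact}[{\cite[Lemma 1]{YZS19}}]\label{fact:YZS}
Let $\hat x$ be a second-order critical point of a $C^2$ function that is nearest to $x$. Suppose that the Hessian is $L$-Lipschitz on a closed convex set whose interior contains $\hat x$ and the sublevel set through $x$. Then a CR step at $(x,\sigma)$ has length at most
$$\Big(1+L/\sigma+\sqrt{(1+L/\sigma)^2+L/\sigma}\Big)\|x-\hat x\| .$$
\end{fact}

\begin{thm}\label{thm:quad}
There are absolute constants $c_2,C_2>0$ with the following property. Let $p>r$, and suppose that \eqref{eq:rip} holds with $\delta\le c_2\theta_r/\|\Xs\|_F$. Define $R$ by \eqref{eq:R} with $s=2r+1$ and $\mu=1-\delta$. Let $\{U^k\}$ be generated by \eqref{eq:CR} from $U^0=0$, with any choice of minimizers and any bounded sequence $\sigma_k\ge C_2R^5/\theta_r^2$. Then $\rank(U^k)\le r$ for all $k$, and $U^k$ converges at least Q-quadratically to a matrix $U^\infty$ with $U^\infty(U^\infty)^T=\Xs$.
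\end{thm}
\begin{proof}
By rescaling $\Xs$, $U$, and $\sigma_k$, we may assume that $\theta_r=1$. Put
$$\zeta=1/2000,\qquad c_2=\zeta/2,\qquad C_2=(16/\zeta)^2,\qquad\eta=\big(\zeta/(16R^2)\big)^2 .$$
Then $\sigma_k\ge R/\eta$ and $\mu\ge1/2$. Since $\beta\ge\sqrt\mu\,\|\Xs\|_F$, we also have $\beta\ge1/2$ and $R^2\ge2\theta_1\ge2$.

We prove by induction that $\ker(U^k)^T$ contains a subspace $\mathcal W_k$ of dimension $n-r$ such that
\begin{equation}\label{eq:cone}
w^T\Xs w\le\tfrac18\|w\|^2\quad\mbox{for all }w\in\mathcal W_k .
\end{equation}
This implies $\rank(U^k)\le r$, and then $U^k\in\cD$ by Lemma~\ref{lem:step}(ii). We start with $\mathcal W_0=\ker\Xs$.

Assume the claim up to index $k$. Write $U=U^k$, $\Delta=\Delta^k$, $U^+=U+\Delta$, $S=S(U)$, $E=UU^T-\Xs$, and $B=\cA^*(J_U\Delta)$. Let $\lambda$ be the multiplier. We may assume $\lambda>0$, since otherwise $U^+=U$.

For a unit vector $v$, the quadratic form $\|X\|_F^2-\|\cA(X)\|^2$ lies between $0$ and $\delta\|X\|_F^2$ on the span of $E$ and $vv^T$. Hence $|v^T(S-E)v|\le\delta\|E\|_F$. Also $\sqrt\mu\,\|E\|_F\le\|y(U)\|\le\|b\|\le\|\Xs\|_F$. Together with $S+\lambda I\succeq0$, this gives
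\begin{equation}\label{eq:q1}
\|S-E\|\le\zeta,\qquad\Xs\preceq(\lambda+\zeta)I+UU^T .
\end{equation}
Lemma~\ref{lem:step} and $\|B\|\le2R\|\Delta\|_F$ give
\begin{equation}\label{eq:q2}
\|B\|\le\min\{4\eta\lambda,\zeta/4\},\qquad\|\Delta\|_F^2\le\theta_1\|\Delta\|_F^2\le\zeta .
\end{equation}
By \eqref{eq:deriv}, the equation in \eqref{eq:opt} can be written as
\begin{equation}\label{eq:transport}
(\lambda I+S)U^+=(\lambda I-B)U .
\end{equation}
Let $P=(\lambda I+S)(\lambda I-B)^{-1}$, so that $(U^+)^TP=U^T$. We set $\mathcal W_{k+1}=P\mathcal W_k\subset\ker(U^+)^T$. Take a unit vector $w\in\mathcal W_k$ and put $w_+=Pw$. We must show that $w_+$ is nonzero and satisfies the inequality in \eqref{eq:cone}. Note that $U^Tw_+=-\Delta^Tw_+$.

\smallskip\noindent\emph{Case 1: $\lambda\le1/20$.}
Here $\Theta(8\lambda/\mu)=0$. If $Z$ is the reduced step, Corollary~\ref{cor:eb} gives $\|S(U+Z)\|\le e(U+Z)\le\sqrt{8\eta}\,\lambda$. By Lemma~\ref{lem:step}(iii), $\|S\|<\lambda$. So the iteration is easy, $P$ is invertible, and $w_+\ne0$. By \eqref{eq:q1} and \eqref{eq:q2},
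$$w_+^T\Xs w_+\le(\lambda+2\zeta)\|w_+\|^2\le\tfrac18\|w_+\|^2 .$$

\smallskip\noindent\emph{Case 2: $\lambda>1/20$.}
Put $z=\lambda(w-w_+)$ and $\rho=w^T\Xs w\le1/8$. From $P(\lambda I-B)=\lambda I+S$ we get $\lambda(P-I)=S+PB$. By \eqref{eq:q2},
$$\|PB\|\le2(1+\beta/\lambda)\|B\|\le\zeta/2+8\eta\beta\le\zeta .$$
Since $Ew=-\Xs w$, it follows that
\begin{equation}\label{eq:q3}
\|z-\Xs w\|\le2\zeta .
\end{equation}
We also have $z^T\Xs z\le(\lambda+\zeta)\|z\|^2+\zeta\lambda\|w_+\|^2$. This is clear if $\lambda\ge\theta_1$. Otherwise it follows from \eqref{eq:q1}, \eqref{eq:q2}, and $U^Tz=\lambda\Delta^Tw_+$. Expanding $w_+=w-z/\lambda$ and using \eqref{eq:q3}, we get
$$
\begin{aligned}
w_+^T\Xs w_+&\le\rho+\lambda^{-1}\big(-2\|z\|^2+4\zeta\|z\|+(1+20\zeta)\|z\|^2+\zeta\|w_+\|^2\big)\\
&\le\rho+\lambda^{-1}\big(-0.8\|z\|^2+2\zeta+\zeta\|w_+\|^2\big).
\end{aligned}
$$
Since $\theta_r=1$, we have $\rho\le\|\Xs w\|^2\le2\|z\|^2+8\zeta^2$, and thus $0.8\|z\|^2\ge0.4\rho-\zeta$. In addition, \eqref{eq:q3} gives $\|w_+\|^2\ge1-2(\rho+2\zeta)/\lambda$. As $0\le\frac18-\zeta/\lambda\le\frac18$, these bounds yield
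$$w_+^T\Xs w_+-\tfrac18\|w_+\|^2\le\rho-\tfrac18+\frac{5\zeta-0.15\rho}{\lambda}.$$
If $\rho>40\zeta$, the right-hand side is negative because $\rho\le1/8$. If $\rho\le40\zeta$, it is at most $140\zeta-1/8<0$. The strict inequality also shows that $w_+\ne0$. This completes the induction.

\smallskip
It remains to establish the rate. Since $\{\sigma_k\}$ is bounded, Lemma~\ref{lem:step}(ii) shows that the multipliers tend to zero. If one of them vanishes, the sequence is constant from then on, and Corollary~\ref{cor:eb} shows that it represents $\Xs$. Otherwise, Case 1 shows that all late iterations are easy, and Corollary~\ref{cor:eb} gives $U^k(U^k)^T\to\Xs$. By Lemma~\ref{lem:struct}(i), there is an $O\in\RR^{p\times r}$ with orthonormal columns such that $U^k=V^kO^T$ for all large $k$. The $V^k$ are CR iterates for the coercive polynomial $f_r(V)=f(VO^T)$ on $\RR^{n\times r}$. Moreover, $d_k:=\dist(V^k,\mathcal V)\to0$, where $\mathcal V=\{V:VV^T=\Xs\}$.

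From here we argue as in \cite{YZS19}. Let $V_\star$ be a point of $\mathcal V$ nearest to $V$, and let $D=V-V_\star$. Then $V_\star^TD$ is symmetric, so
$$\|V_\star D^T+DV_\star^T\|_F^2=2\|V_\star D^T\|_F^2+2\|V_\star^TD\|_F^2\ge2\|D\|_F^2 .$$
For small $D$, this gives $e:=e(VO^T)\ge0.9\|D\|_F$. Using $VD^T+DV^T=VV^T-\Xs+DD^T$, we obtain
$$2\langle\nabla f_r(V),D\rangle\ge e^2-e\|D\|_F^2\ge\tfrac12\|D\|_F^2 .$$
Thus $\dist(V,\mathcal V)\le4\|\nabla f_r(V)\|_F$ near $\mathcal V$. By Lemma~\ref{lem:step}(iv), $d_{k+1}\le4\sigma_k\|\Delta^k\|_F^2$ for large $k$. Every point of $\mathcal V$ is second-order critical, so Fact~\ref{fact:YZS}, applied on a large ball, gives $\|\Delta^k\|_F=O(d_k)$. Hence $d_{k+1}=O(d_k^2)$, the steps are summable, and $V^k$ converges to some $V^\infty\in\mathcal V$. Finally,
$$\|V^{k+1}-V^\infty\|_F\le\sum_{i>k}\|\Delta^i\|_F=O(d_{k+1})=O(d_k^2)=O(\|V^k-V^\infty\|_F^2).\qedhere$$
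\end{proof}

When the nonzero eigenvalues of $\Xs$ are equal, Theorem~\ref{thm:quad} asks for $\delta\le c_2/\sqrt r$. This order cannot be improved.

\begin{prop}\label{prop:sharp}
Let $n>r\ge64$ and $\Xs={\rm diag}(I_r,0)$. There is a map $\cA$ that satisfies the inequalities in \eqref{eq:rip} for all symmetric $X$, with $\delta=4/\sqrt r$, and has the following property. For all sufficiently large $p$ and $\sigma$, Algorithm~\ref{alg} with $U^0=0$ and $\epsilon=0$ eventually has $\rank(U^k)>r$, and $\|U^k(U^k)^T-\Xs\|_F$ tends to zero more slowly than every geometric sequence.
\end{prop}
\begin{proof}
Let $v_0$ be the $(r+1)$-st coordinate vector and $G=v_0v_0^T$. Choose $\cA$ so that
$$\cA^*\cA(X)=\frac{X+\frac2r\big(\langle\Xs,X\rangle G+\langle G,X\rangle\Xs\big)}{1+2/\sqrt r}.$$
The eigenvalues of this operator lie in $[1-4/\sqrt r,1]$. Theorem~\ref{thm:main} applies with $\mu=1/2$ and $s=\lceil2C_1r\rceil$. The matrix $S(0)$ is a negative multiple of $\Xs+2G$. Hence $U^1=a_1v_0q_0^T$ for a unit vector $q_0$ and some $a_1\ne0$.

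The isometry $\Omega(U)=(I-2v_0v_0^T)U(I-2q_0q_0^T)$ preserves $f$. We claim that, for all $k\ge1$, it fixes $U^k$, and $v_0^TU^k=a_kq_0^T$ with $a_k\ne0$. Assume this for $k$. Then $U^k(U^k)^T\ne\Xs$, so $\lambda_k>0$ by Theorem~\ref{thm:main}(i). The map $\Omega$ fixes $\nabla f(U^k)$ and commutes with $\nabla^2f(U^k)$, so it fixes $Z^k$. Consequently, $S(U^k)$ and $B_k=\cA^*(J_{U^k}Z^k)$ commute with $I-2v_0v_0^T$. They thus have $v_0$ as an eigenvector, with eigenvalues $\alpha_k$ and $\alpha_k'$, say. By Lemma~\ref{lem:step}(iii), $|\alpha'_k|\le\lambda_k/25$.

Since $J_{U^k}T^k=0$ in a hard step, \eqref{eq:transport} holds with $B=B_k$. Multiplying it by $v_0^T$ shows that $\lambda_k+\alpha_k\ne0$ and $v_0^TU^{k+1}=a_{k+1}q_0^T$, where
$$a_{k+1}=\frac{\lambda_k-\alpha'_k}{\lambda_k+\alpha_k}\,a_k\ne0 .$$
In a hard step, $T^k=vq^T$ has $v\perp v_0$ because $\alpha_k\ne-\lambda_k$, and $q\perp q_0$ because $U^kq=0$. So $\Omega$ fixes $T^k$ as well, and the claim follows.

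Thus $v_0$ is an eigenvector of $U^k(U^k)^T$ with eigenvalue $a_k^2>0$. Since $U^k(U^k)^T\to\Xs$ and $\Xs v_0=0$, the rank eventually exceeds $r$, and the error is at least $a_k^2$. For large $k$,
$$S(U^k)+B_k=S(U^{k+1})-\cA^*\cA\big(Z^k(Z^k)^T\big),$$
which has norm $o(\lambda_k)$ by \eqref{eq:tail}. Hence $\alpha_k+\alpha_k'=o(\lambda_k)$, and $a_{k+1}/a_k\to1$.
\end{proof}

\section{Application to Gaussian Measurements}\label{sec:gauss}
Let $G_1,\dots,G_m$ be independent $n\times n$ matrices with independent standard Gaussian entries. Let $z$ be an independent Gaussian vector with covariance $\tau^2I_m$, where $\tau\ge0$. We observe $\langle G_i,\Xs\rangle+z_i$ and normalize by setting
$$\cA(X)_i=\langle G_i,X\rangle/\sqrt{2m},\qquad\xi=z/\sqrt{2m}.$$
In this section, $C$ and $c$ denote positive absolute constants that may differ between occurrences.

\begin{fact}[{\cite[Theorem 2.3]{CP11}; see also \cite[Section 3]{SS21}}]\label{fact:rip}
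Let $\delta\in(0,1)$ and $m\ge C\delta^{-2}ns$. With probability at least $1-C\exp(-c\delta^2m)$, every $X$ of rank at most $s$ satisfies
$$(1-\delta)\|X\|_F^2\le\frac1m\sum_{i=1}^m\langle G_i,X\rangle^2\le(1+\delta)\|X\|_F^2 .$$
\end{fact}

\begin{coro}\label{cor:gauss}
Let $m\ge Cnr$, $p\ge Cr$, and $U^0=0$. The following hold with probability at least $1-C\exp(-cn)$.
\begin{enumerate}
\item[(i)] If $\tau=0$, Algorithm~\ref{alg} with $\sigma\ge Cp^{1/4}\|b\|^{1/2}$ and $\epsilon=0$ recovers $\Xs$ exactly, at termination or in the limit.
\item[(ii)] If $\tau>0$, Algorithm~\ref{alg} with the same $\sigma$ and $\epsilon=6C_1\tau\sqrt{n/m}$ stops, and
$$\|\hat U\hat U^T-\Xs\|_F\le C\tau\sqrt{nr/m}.$$
\item[(iii)] If $\tau=0$ and $m\ge Cnr\|\Xs\|_F^2/\theta_r^2$, the iteration \eqref{eq:CR} with any sufficiently large constant parameter converges at least Q-quadratically to a factor of $\Xs$.
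\end{enumerate}
\end{coro}
\begin{proof}
Fact~\ref{fact:rip} with $\delta=1/2$ and $s=\lceil4C_1r\rceil\le p$ gives ${\rm RI}(s,1/4)$. Then $R=2s^{1/4}\|b\|^{1/2}$, and (i) follows from Theorem~\ref{thm:main}. Given $z$, the matrix $\sum_iz_iG_i$ has the law of $\|z\|G_1$. The standard bounds $\|z\|\le2\tau\sqrt m$ and $\|G_1\|\le3\sqrt n$ fail with probability at most $2\exp(-n/2)$. Hence $\nu\le3\tau\sqrt{n/m}$ outside an event of that probability, and (ii) follows from Theorem~\ref{thm:main}(i). For (iii), use Fact~\ref{fact:rip} with $s=2r+1$ and $\delta=c_2\theta_r/(2\|\Xs\|_F)$. Multiplying $\cA$ and $b$ by $(2/(1+\delta))^{1/2}$ only rescales the regularization parameter, and Theorem~\ref{thm:quad} then applies.
\end{proof}

The parameters in (i) and (ii) do not involve $r$ or the spectrum of $\Xs$. The sample size $nr$ has the order of the number of degrees of freedom of $\Xs$, and the error in (ii) has the minimax order for rank-$r$ recovery \cite{CP11}.

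\section{Conclusions}\label{sec:concl}
On the overparameterized problem \eqref{eq:prob}, the CR method raises the rank only in the hard case of its subproblem, and Algorithm~\ref{alg} meets this case only $O(r/\mu)$ times. It therefore selects the low-rank solution exactly, under the same isometry condition as nuclear norm minimization up to a constant. For more accurate isometries, the unmodified method identifies the rank and converges quadratically.

Several questions remain. Our analysis assumes exact subproblem solutions, and its constants are large. We do not know whether Theorem~\ref{thm:main} holds without the two conventions in the hard case; they prevent new columns from being arbitrarily small. Proposition~\ref{prop:sharp} is a worst-case statement, so quadratic convergence from $O(nr)$ Gaussian measurements is not excluded. The rectangular factorization $UV^T$ would require, in addition, control of the imbalance between the two factors.

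\begin{thebibliography}{99}\small
\bibitem{ALMT14} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, Living on the edge: Phase transitions in convex programs with random data, \emph{Inf. Inference}, 3 (2014).
\bibitem{AS21} K.~Axiotis and M.~Sviridenko, Local search algorithms for rank-constrained convex optimization, \emph{ICLR}, 2021.
\bibitem{CZ14} T.~T. Cai and A.~Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory}, 60 (2014).
\bibitem{CP11} E.~J. Cand\`es and Y.~Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory}, 57 (2011).
\bibitem{CGT11} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I, \emph{Math. Program.}, 127 (2011).
\bibitem{G81} A.~Griewank, The modification of Newton's method for unconstrained optimization by bounding cubic terms, Report NA/12, University of Cambridge, 1981.
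\bibitem{GWBNS17} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro, Implicit regularization in matrix factorization, \emph{NeurIPS}, 2017.
\bibitem{JLLDL23} J.~Jin, Z.~Li, K.~Lyu, S.~S. Du, and J.~D. Lee, Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing, \emph{ICML}, 2023.
\bibitem{JBAS10} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, \emph{SIAM J. Optim.}, 20 (2010).
\bibitem{KEDN17} R.~Khanna, E.~Elenberg, A.~G. Dimakis, and S.~Negahban, On approximation guarantees for greedy low rank optimization, arXiv:1703.02721, 2017.
\bibitem{KMP00} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, Proof of the gradient conjecture of R.~Thom, \emph{Ann. of Math.}, 152 (2000).
\bibitem{LMZ18} Y.~Li, T.~Ma, and H.~Zhang, Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations, \emph{COLT}, 2018.
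\bibitem{LH26} Z.~Li and M.~Huang, Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity, arXiv:2604.00060, 2026.
\bibitem{LLL21} Z.~Li, Y.~Luo, and K.~Lyu, Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning, \emph{ICLR}, 2021.
\bibitem{MZ26} A.~D. McRae and R.~Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381, 2026.
\bibitem{NP06} Yu.~Nesterov and B.~T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.}, 108 (2006).
\bibitem{PS70} R.~T. Powers and E.~St\o rmer, Free states of the canonical anticommutation relations, \emph{Comm. Math. Phys.}, 16 (1970).
\bibitem{RB23} Q.~Rebjock and N.~Boumal, Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions, arXiv:2303.00096, 2023.
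\bibitem{SS21} D.~St\"oger and M.~Soltanolkotabi, Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction, arXiv:2106.15013, 2021.
\bibitem{SZ24} D.~St\"oger and Y.~Zhu, Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity, arXiv:2408.13276, 2024.
\bibitem{WR21} F.~Wu and P.~Rebeschini, Implicit regularization in matrix sensing via mirror descent, \emph{NeurIPS}, 2021.
\bibitem{WCXY26} X.~Wu, J.-F. Cai, Z.~Xu, and Z.~Yang, Rank-optimal sample complexity of Riemannian Gauss--Newton for low-rank matrix recovery, arXiv:2611.01542, 2026.
\bibitem{YZS19} M.-C. Yue, Z.~Zhou, and A.~M.-C. So, On the quadratic convergence of the cubic regularization method under a local error bound condition, \emph{SIAM J. Optim.}, 29 (2019); arXiv:1801.09387.
\bibitem{Z21} R.~Y. Zhang, Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime, arXiv:2104.10790, 2021.
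\bibitem{Z11} T.~Zhang, Sparse recovery with orthogonal matching pursuit under RIP, \emph{IEEE Trans. Inform. Theory}, 57 (2011).
\bibitem{ZWL18} Y.~Zhou, Z.~Wang, and Y.~Liang, Convergence of cubic regularization for nonconvex optimization under KL property, \emph{NeurIPS}, 2018.
\end{thebibliography}
\end{document}
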